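# THE COST OF KEEPING THE DEFICIENCY MONOTONE IN THE DUAL SIMPLEX METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract** The dual simplex algorithms of Ikura and Nemhauser and of Nakayama never increase a measure of infeasibility called the deficiency, but their polynomial bounds require scaling. We ask how many ordinary dual simplex pivots this monotonicity costs by itself. The deficiency is an $\ell_1$ distance. From any dual feasible basis of a network with $n$ vertices and $m$ arcs, we reach an optimum in $O(mn^2(m+n^2)\log m)$ pivots without increasing the deficiency or any of its $\ell_p$ analogues. In contrast, for every $\varepsilon>0$, weighting the vertices by $1$ and $1+\varepsilon$ can make every deficiency-monotone pivot sequence exponentially long. For weighted $\ell_p$ deficiencies with $p>1$, we give nearly matching bounds in terms of the weights. For feasible totally unimodular programs with bounded variables and $N$ rows and columns, repeated rows being allowed, the worst case is exponential for $p=1$ and $N^{\Theta(p/(p-1))}$ for fixed $1<p\le2$.

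## 0. Background

Ikura and Nemhauser [12] gave a dual simplex algorithm for the transportation problem, and Nakayama [13] carried it over to capacitated networks. In [13], a procedure called Tree Partitioning assigns a *deficiency* $d$ to each basis, and no pivot increases it. Each pivot is thus monotone both in the dual objective and in the primal infeasibility. For integral capacities the resulting bound is $O(n^2d)$ pivots. A polynomial bound is obtained by capacity scaling, which controls only the deficiency of the current rounded problem.

Strongly polynomial dual network simplex algorithms are due to Orlin [14], to Orlin, Plotkin and Tardos [15], whose best strategy takes $O(m^2\log n)$ pivots, and to Armstrong and Jin [1]. They are also guided by scaling. For totally unimodular programs, Dyer and Frieze [9] and Dadush and Hähnle [7] gave polynomial randomized simplex algorithms. As far as we know, none of these has been shown to keep the deficiency monotone from an arbitrary basis. On the negative side, Zadeh [17] proved exponential lower bounds for particular network algorithms. Black [3] proved such bounds for families of pivot rules, and Black and Xue [4] for all coherent monotone paths, on specially constructed polytopes.

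This paper asks how long a pivot sequence must be if the deficiency is never allowed to rise. The answer depends sharply on the norm in which infeasibility is measured. Throughout, $1/p+1/q=1$.

1. On networks, one deterministic, strongly polynomial rule keeps Nakayama's deficiency and all its $\ell_p$ analogues monotone, from any dual feasible basis (Theorem 4.4).
2. With vertex weights $1$ and $1+\varepsilon$, every monotone sequence for the $\ell_1$ deficiency may need $2^{\Omega(m)}$ pivots (Theorem 5.4).
3. For $1<p\le\infty$ and weights in $[1,K]$, $O(mn^2(m+n^2)K^q\log(mK^q))$ pivots suffice. As $K^q$ grows, $\Omega(K^q/\log K^q)$ are necessary on some networks with $O(\log K^q)$ arcs (Theorems 4.4 and 5.4).
4. For feasible totally unimodular programs with bounded variables and $1<p<\infty$, a randomized monotone rule takes $pN^{O(q)}$ expected pivots. With repeated rows allowed, $N^{q-1-o(1)}$ may be necessary for fixed $p>1$, and $2^{\Omega(N)}$ for $p=1$ (Theorem 6.4).

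The upper bounds are larger than those of [1, 7, 15]; what is new in them is the monotonicity. The lower bounds hold for every choice of pivots, even one made with knowledge of the optimum. They concern the ordinary ratio test, and we claim nothing about long-step pivots.

## 1. Minimum Cost Flow Problem

Let $G=(V,A)$ be a strongly connected directed graph with $n\ge2$ vertices and $m$ arcs. Parallel arcs are allowed. Each arc has a real capacity $b(a)>0$ and a real cost $c(a)$. For $x:A\to\mathbb R$, the *excess* $e_x(v)$ is the inflow at $v$ minus the outflow. For a vertex set $S$, $e_x(S)$ is the sum of its excesses. The problem is

$$\text{(P):}\qquad \min\{c\cdot x:\ e_x=0,\ 0\le x\le b\}.$$

Let $0\le x\le b$. An arc joining $u$ and $v$ is *saturated from $u$ to $v$* if it is $(u,v)$ and carries its capacity, or is $(v,u)$ and carries $0$. Otherwise it is *open from $u$ to $v$*.

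## 2. Dual Simplex Method and Deficiency Functions

### 2.1. Pivot Operation

A spanning tree $T$ determines, up to a constant, a potential $\pi$ whose reduced costs $\tau(u,v)=c(u,v)+\pi(u)-\pi(v)$ vanish on $T$. A *basis* is a partition $B=(T,L,U)$ of $A$ with $\tau\ge0$ on $L$ and $\tau\le0$ on $U$. Thus all our bases are dual feasible. Put

$$X(B)=\{x:\ x=0\text{ on }L,\quad x=b\text{ on }U,\quad 0\le x\le b\text{ on }T\}.$$

The *basic circulation* $x_B$ has the same values on $L\cup U$ and has zero excess. The basis is *optimal* if $x_B\in X(B)$.

In a *pivot*, a tree arc $a$ on which $x_B$ violates a bound leaves the tree at that bound. The potential on one component of $T-a$ is shifted so that $\tau(a)$ takes the corresponding sign. The shift stops when a cotree arc is about to take the wrong sign, and such an arc enters. The dual objective increases unless the shift is zero.

**Proposition 2.1.** Let $x\in X(B)$ and $a\in T$, and let $Y$ be a component of $T-a$. Suppose that $a$ is saturated toward $Y$ and $e_x(Y)<0$. Then a pivot on $a$ is possible, the entering arc is open toward $Y$, and the new basis $B'$ satisfies $x\in X(B')$.

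*Proof:* The circulation $x_B$ sends $-e_x(Y)>0$ more units into $Y$ through $a$ than $x$ does. So it violates the bound at which $x(a)$ lies, and $a$ leaves with the value $x(a)$. The pivot raises $\pi$ on $Y$. The cotree arcs that limit this shift are exactly those open toward $Y$. One exists, for otherwise $e_x(Y)\ge0$. □

### 2.2. Deficiency Functions

For $1\le p\le\infty$ and positive vertex weights $w$, define

$$D_{p,w}(B)=\min\{\,\|(w(v)e_x(v))_{v\in V}\|_p:\ x\in X(B)\}.$$

We write $D_p$ when $w\equiv1$. These functions vanish exactly at the optimal bases. A sequence of pivots is *$D$-monotone* if it ends at an optimal basis and never increases $D$.

Tree Partitioning [13] roots $T$ and processes $x_B$ from the leaves upward. It cuts each violating arc back to the violated bound and corrects the flow on the path to the root. Its deficiency $d$ is the sum of the amounts cut, plus the absolute imbalance left at the root.

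**Proposition 2.2.** For every choice of the root, $d=D_1(B)$.

*Proof:* The procedure produces $x\in X(B)$ with $d=\|e_x\|_1$. If a nonroot vertex has positive excess, the arc to its parent is saturated away from it. If it has negative excess, that arc is saturated toward it.

A tree path begins with the parent arc of its first vertex or ends with that of its last. Hence no open tree path leads from positive to negative excess. Let $S$ be the set reachable from vertices of positive excess along open tree arcs. Then every $x'\in X(B)$ satisfies $\|e_{x'}\|_1\ge2e_{x'}(S)\ge2e_x(S)=d$. □

### 2.3. Balanced Flows

Fix positive numbers $\mu(v)$ $(v\in V)$. The *level* of $v$ under $x$ is $y(v)=e_x(v)/\mu(v)$. The *balanced flow* of $B$ is the $x\in X(B)$ minimizing

$$E=\sum_v\mu(v)y(v)^2 .$$

It can be found by $O(n)$ maximum flow computations with Fujishige's decomposition algorithm [10]. Least-squares imbalances have been used before, in the primal-dual method of [11]. The next proposition goes back to Veinott [18] and Fujishige [10].

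**Proposition 2.3.** Let $x$ be the balanced flow, with levels $y$, and let $x'\in X(B)$ have levels $y'$.

(1) If a tree arc is open from $u$ to $v$ under $x$, then $y(u)\le y(v)$.

(2) $\sum_v\psi(y(v))(e_{x'}(v)-e_x(v))\ge0$ for every nondecreasing $\psi$.

(3) $\sum_v\mu(v)\varphi(y(v))\le\sum_v\mu(v)\varphi(y'(v))$ for every convex $\varphi:\mathbb R\to\mathbb R$.

These statements remain true if some capacities are zero.

*Proof:* Sending $\delta$ from $u$ to $v$ changes $E$ by $2\delta(y(v)-y(u))+O(\delta^2)$, which gives (1). On each arc where it is nonzero, $x'-x$ sends some $\delta>0$ in an open direction, say from $u$ to $v$. This contributes $\delta(\psi(y(v))-\psi(y(u)))\ge0$ to the sum in (2). For (3), apply (2) to the right derivative of $\varphi$. □

Taking $\varphi(y)=|y|$ shows that the balanced flow attains $D_1(B)$, whatever $\mu$ is. Taking $\varphi(y)=(|y|-h)^+$ shows that it minimizes $\max_v|y(v)|$.

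Now let $1<p\le\infty$ and $\mu=w^{-q}$. Then $|we_x|^p=\mu|y|^p$ for finite $p$, and $we_x=y$ for $p=\infty$. So for this $\mu$ the balanced flow attains $D_{p,w}(B)$.

**Example-1:** Let $T$ consist of $(1,2)$ and $(2,3)$, with capacities $10$ and $2$. Let $U$ consist of $(3,1)$, with capacity $6$. Tree Partitioning with root $1$ gives the excesses $(4,0,-4)$, while the balanced flow for $\mu\equiv1$ gives $(2,2,-4)$. Both attain $D_1=8$. For $w=(1,K,1)$ with $K>1$, only the first attains $D_{1,w}$. Our algorithm uses this freedom to spread the excess, and our lower bound comes from removing it.

## 3. Description of the Algorithm

The algorithm starts from any basis. In each phase it grows a subtree $C$ and pivots only on arcs at the boundary of $C$. Throughout, $x$ is the balanced flow of the current basis.

**Algorithm**

**Step 1: (Start of a Phase)** If $e_x=0$, stop. Otherwise choose a vertex $r$ maximizing $|y(r)|$, and set $C=\{r\}$. If $y(r)<0$, carry out this phase with all arcs reversed.

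**Step 2: (Growth)** While a tree arc is open from some $u\in C$ to some $v\notin C$, add $v$ to $C$.

**Step 3: (End of a Phase)** If some vertex of $C$ has level at most $0$, go to Step 1.

**Step 4: (Pivot Operation)** Choose a component $Y$ of $T-C$ with $e_x(Y)<0$. Pivot on the tree arc joining $C$ and $Y$, recompute $x$, and go to Step 2.

Reversing all arcs negates excesses and potentials but preserves bases and pivots. We may therefore assume $y(r)>0$ when analysing a phase. All ties are broken arbitrarily.

**Proposition 3.1.** Step 4 can always be carried out. It does not increase $\sum_v\mu(v)\varphi(y(v))$ for any convex $\varphi$.

*Proof:* No tree arc inside $C$ leaves, so $C$ stays connected in $T$. Hence each component of $T-C$ is joined to $C$ by exactly one tree arc. By Step 2, that arc is saturated away from $C$. By Step 3, $e_x(C)>0$, so some component has negative excess.

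Proposition 2.1 now applies and shows that the old flow belongs to the new set $X(B')$. The claim follows from Proposition 2.3(3). □

## 4. Estimation of the Number of Pivots

Put $\mu_0=\min_v\mu(v)$ and $W=\sum_v\mu(v)/\mu_0$.

### 4.1. Length and Effect of a Phase

**Proposition 4.1.** A phase contains at most $m+n^2/2$ pivots.

*Proof:* The entering arc joins $Y$ either to another component of $T-C$ or to $C$.

In the first case two components of $T-C$ merge. Components do not split while $C$ is fixed, so this case occurs fewer than $n-|C|$ times for each $C$. The total is at most $n^2/2$.

In the second case let the entering arc join $u\in C$ and $v\in Y$. If it leaves later in the phase, it leaves saturated from $u$ to $v$, and it stays so as a cotree arc. No later set $Y$ contains $u$, so by Proposition 2.1 the arc cannot enter again. This case occurs at most $m$ times. □

**Proposition 4.2.** A phase multiplies $E$ by at most $1-1/(3nW)$.

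*Proof:* Let $y_j$ and $E_j$ be the levels and the value of $E$ after $j$ pivots of the phase, $0\le j\le l$. Put $h=y_0(r)$ and

$$\Phi_j(\theta)=\sum_v\mu(v)(y_j(v)-\theta)^+,\qquad H_j=\Phi_0-\Phi_j .$$

By Proposition 3.1, $0=H_0\le H_1\le\dots\le H_l$. Since $\sum_v\mu(v)y_j(v)=0$, integration gives

$$E_0-E_l=2\int_{-\infty}^{\infty}H_l(\theta)\,d\theta.\tag{4.1}$$

The initial levels cut $[0,h]$ into at most $n$ intervals. Let $[\alpha,\beta]$ be one of them, and let $\alpha<\theta<\beta$. We claim that

$$H_l(\theta)\ge\mu_0\frac{(\theta-\alpha)(\beta-\theta)}{\beta-\alpha}.\tag{4.2}$$

The least level in $C$ starts at $h$ and ends at or below $0$. By Proposition 2.3(1), Step 2 never lowers it. Hence for some $j$ and $v$,

$$y_j(v)=\theta+\delta>\theta\ge y_{j+1}(v).$$

Let $S=\{u:y_{j+1}(u)>\theta\}$. Proposition 2.3(2), with $\psi$ the indicator of $(\theta,\infty)$, shows that the excess of $S$ before this pivot is at least its excess afterwards. Keeping only the terms of $S\cup\{v\}$ in $\Phi_j(\theta)$, we get $\Phi_j(\theta)\ge\Phi_{j+1}(\theta)+\mu(v)\delta$. Therefore

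$$H_l(\theta)\ge H_j(\theta)+\mu_0\delta .$$

This proves (4.2) if $\theta+\delta\ge\beta$.

Suppose that $\theta+\delta<\beta$. On $[\alpha,\beta]$ the function $\Phi_0$ is affine, so $H_j$ is concave there. It is nonnegative, and its slope drops by at least $\mu_0$ at $\theta+\delta$. It therefore dominates the tent function that vanishes at $\alpha$ and $\beta$ and has slope drop $\mu_0$ at $\theta+\delta$. That is,

$$H_j(\theta)\ge\mu_0\frac{(\theta-\alpha)(\beta-\theta-\delta)}{\beta-\alpha}.$$

Adding $\mu_0\delta$ gives (4.2) again.

By (4.1), (4.2) and the Cauchy–Schwarz inequality,

$$E_0-E_l\ge\frac{\mu_0}{3}\sum(\beta-\alpha)^2\ge\frac{\mu_0h^2}{3n}.$$

Finally, $E_0\le W\mu_0h^2$ by the choice of $r$. □

### 4.2. Number of Phases

We use a variant of a lemma of Goemans, published in [16].

**Proposition 4.3.** Let $N\ge2$, $\beta\in\mathbb R^N$ and $z_1,\dots,z_l\in\{0,\pm1\}^N$. If $z_i\cdot\beta\ge Nz_{i+1}\cdot\beta>0$ for all $i<l$, then $l\le3N+1$.

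*Proof:* We may assume that $l\ge2$ and, after changing signs of coordinates, that $\beta\ge0$. The polyhedron

$$\{\beta'\ge0:\ z_l\cdot\beta'=1,\ \ (z_i-Nz_{i+1})\cdot\beta'\ge0\ \ (i<l)\}$$

is nonempty, so it has a vertex $\beta'$. By Cramer's rule its coordinates are at most $N!(N+1)^N$. Hence $N^{l-1}\le z_1\cdot\beta'\le N^{3N}$. □

**Theorem 4.4.** From any basis, the algorithm reaches an optimal basis in

$$O\big(mn(m+n^2)\,W\log(mW)\big)$$

pivots and never increases Nakayama's deficiency. In particular:

(1) For $\mu\equiv1$, it is strongly polynomial and takes $O(mn^2(m+n^2)\log m)$ pivots. Its pivot sequence is $D_p$-monotone for all $1\le p\le\infty$ simultaneously.

(2) For $1<p\le\infty$, weights $w$ in $[1,K]$ and $\mu=w^{-q}$, its pivot sequence is $D_{p,w}$-monotone and has length $O(mn^2(m+n^2)K^q\log(mK^q))$.

*Proof:* Monotonicity follows from Proposition 3.1 and the remarks after Proposition 2.3.

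The balanced flow attains $D_1$, so $\mu_0E\le D_1^2\le W\mu_0E$. By Proposition 4.2, a block of $\lceil3nW\ln(m^2W)\rceil$ phases divides $D_1$ by at least $m$.

Let $S$ be the set of vertices of positive level. By Proposition 2.3(1), every arc between $S$ and $V-S$ is at a bound. Thus $D_1=2e_x(S)=2z\cdot b$ for some $z\in\{0,\pm1\}^A$. By Proposition 4.3, at most $3m+1$ blocks are begun.

Proposition 4.1 now gives the bound. In (1) we have $W=n$, and in (2) we have $W\le nK^q$. □

## 5. Lower Bound for Weighted Deficiencies

### 5.1. Construction of the Network

We start from Zadeh's idea [17], in the form given by Disser and Skutella [8]. The network $Z_0$ is a single arc $(s_0,t_0)$ of capacity $1$ and cost $0$. To obtain $Z_i$ from $Z_{i-1}$, add vertices $s_i,t_i$ and four arcs of capacity $2^{i-1}$:

- $(s_i,s_{i-1})$ and $(t_{i-1},t_i)$, of cost $0$;
- $(s_i,t_{i-1})$ and $(s_{i-1},t_i)$, of cost $2^{i-1}-\frac12$.

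Let $\zeta_i(\lambda)$ be the least cost of a flow of value $\lambda$ from $s_i$ to $t_i$ in $Z_i$.

**Proposition 5.1.** For each integer $0\le j<2^i$, the function $\zeta_i$ has slope $j$ on $[j,j+1]$.

*Proof:* We use induction on $i$, the case $i=0$ being clear. Let $\lambda'$ be the flow through $Z_{i-1}$. Its possible values are $0\le\lambda'\le\min(\lambda,2^i-\lambda)$. The least cost for a given $\lambda'$ is $\zeta_{i-1}(\lambda')+(2^{i-1}-\frac12)(\lambda-\lambda')$.

This decreases in $\lambda'$, so the largest value is optimal. The slope on $[j,j+1]$ is then $j$ for $j<2^{i-1}$. For larger $j$ it is $(2^i-1)-(2^i-j-1)=j$. □

Fix $k\ge1$ and put $M=2^k$, $s=s_k$ and $t=t_k$. The other $2k$ vertices are called *inner*. Add a return arc $(t,s)$ of capacity $M$ and cost $-M$. The $4k+2$ arcs now present are the *main* arcs.

Perturb the costs in $Z_k$ so that no undirected cycle of main arcs has signed cost zero. Take the perturbation so small that the slopes of $\zeta_k$ on the unit intervals remain strictly increasing and less than $M$. Let $\kappa>0$ be the least absolute cost of such a cycle, and put $\epsilon=\kappa/(n+2)$, where $n=2k+2$.

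Beside each main arc $a$, place two parallel *guard* arcs with costs $c(a)\pm\epsilon$ and capacity $\eta$. Call the resulting network $Z_k(\eta)$. Its bases do not depend on $\eta$. We write $X^0(B)$ for $X(B)$ with $\eta=0$.

Let $B_0$ be the basis whose tree is the shortest path tree from $s$ in $Z_k$. The other arcs are assigned to $L$ or $U$ by the signs of their reduced costs. The main cotree arcs of $Z_k$ lie in $L$, and the return arc lies in $U$.

The guards split every exchange of main arcs into steps in which $X^0$ only shrinks or only grows.

**Proposition 5.2.** If a pivot in $Z_k(\eta)$ leads from $B$ to $B'$, then one of $X^0(B)$ and $X^0(B')$ contains the other.

*Proof:* If a guard leaves, then $X^0(B)\subseteq X^0(B')$.

Suppose that a main arc $a$ leaves. In either direction, one of its guards stops the shift after a distance $\epsilon$. Any other cotree arc across the cut, apart from the second guard of $a$, closes a cycle whose cost is within $n\epsilon$ of that of a cycle of main arcs. Its absolute reduced cost is therefore at least $\kappa-n\epsilon>\epsilon$. So a guard enters, and $X^0(B')\subseteq X^0(B)$. □

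For $x\in X^0(B)$, let $\lambda(x)$ be the flow on the arcs of $Z_k$ leaving $s$. Let $I(x)$ be the sum of $|e_x(v)|$ over the inner vertices.

**Proposition 5.3.** If $x,x'\in X^0(B)$ and $I(x),I(x')<1$, then $|\lambda(x)-\lambda(x')|<3$.

*Proof:* Restrict all flows to $Z_k$. Consider the flows that obey the bounds of $X^0(B)$ and whose excess at each vertex lies between the floor and the ceiling of that of $x$. They form an integral polytope, on which $I$ is linear.

Some integral point $\hat x$ therefore has $I(\hat x)\le I(x)<1$, and so $I(\hat x)=0$. It is an $s$–$t$ flow with $|\lambda(\hat x)-\lambda(x)|<1$. Obtain $\hat x'$ from $x'$ in the same way.

Every convex combination of $\hat x$ and $\hat x'$ satisfies complementary slackness with the potential of $B$. It is thus a minimum cost flow of its value. Hence $\zeta_k$ is affine between $\lambda(\hat x)$ and $\lambda(\hat x')$, and these numbers differ by at most $1$. □

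### 5.2. Length of Monotone Sequences

**Theorem 5.4.** Let $k\ge1$ and $K>1$. Suppose that either $p=1$, or $1<p\le\infty$ and $K^q>k2^{k+1}$. Give $s$ and $t$ weight $1$ and the inner vertices weight $K$. For all sufficiently small $\eta>0$, every $D_{p,w}$-monotone sequence from $B_0$ in $Z_k(\eta)$ has more than $2^k/3-1$ pivots. The network has $2k+2$ vertices and $12k+6$ arcs.

*Proof:* Write $D^\eta$ for $D_{p,w}$ in $Z_k(\eta)$. There are finitely many bases, and each $D^\eta(B)$ is continuous in $\eta$. So for small $\eta$,

$$D^0(B)<D^0(B')\ \Rightarrow\ D^\eta(B)<D^\eta(B'),\qquad D^0(B)>0\ \Rightarrow\ D^\eta(B)>0 .$$

Let $B_0,\dots,B_l$ be $D^\eta$-monotone. Then $D^0$ does not increase along it, and $D^0(B_l)=0$.

For $j<l$, some flow $x_j$ attaining $D^0(B_j)$ also lies in $X^0(B_{j+1})$. This is immediate if $X^0(B_j)\subseteq X^0(B_{j+1})$. Otherwise the reverse inclusion holds by Proposition 5.2. The two values of $D^0$ are then equal, and any minimizer for $B_{j+1}$ serves.

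Let $x_l$ attain $D^0(B_l)$. Let $x_{-1}\in X^0(B_0)$ be $M$ on the return arc and $0$ elsewhere. Thus $x_{j-1},x_j\in X^0(B_j)$ for $0\le j\le l$. We show that $I(x_j)<1$ for all $j$.

*Case 1: $p=1$.* We prove $I(x_j)=0$ by induction, starting from $I(x_{-1})=0$. Suppose that $I(x_{j-1})=0$ but an inner vertex $v$ has nonzero excess under $x_j$. In a conformal path decomposition of $x_{j-1}-x_j$, some path has $v$ as an end.

Adding a small amount $\delta$ along this path to $x_j$ keeps the flow in $X^0(B_j)$. The term of $v$ in the weighted norm falls by $K\delta$. The term of the other end also falls if that end is inner, and rises by at most $\delta$ if it is $s$ or $t$. Since $K>1$, this contradicts the choice of $x_j$.

*Case 2: $1<p<\infty$.* By strict convexity, $x_j$ has the same excesses as the balanced flow of $X^0(B_j)$ for $\mu=w^{-q}$. Its largest absolute level is therefore at most that of $x_{j-1}$, and by induction at most $M$. Hence $I(x_j)\le2kMK^{-q}<1$.

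*Case 3: $p=\infty$.* Here $K|e_{x_j}(v)|\le D^0(B_0)\le M$ for every inner $v$. So $I(x_j)\le2kM/K<1$.

The flow $x_l$ is a circulation satisfying complementary slackness, so it is optimal for $\eta=0$. Since $\zeta_k(\lambda)-M\lambda$ is strictly decreasing, $\lambda(x_l)=M$. As $\lambda(x_{-1})=0$, Proposition 5.3 gives $M<3(l+1)$. □

For $p>1$ and large $K^q$, the largest admissible $k$ gives $\Omega(K^q/\log K^q)$ pivots with $O(\log K^q)$ arcs. On these networks, Theorem 4.4(2) is therefore tight up to a power of $\log K^q$.

Monotone sequences do exist for $p=1$. Take a minimizer $x$, and pivot only on arcs where $x_B$ violates the bound at which $x$ lies, breaking ties lexicographically. Then $x$ stays in $X(B)$. If no such arc is left, a small move from $x$ toward $x_B$ lowers the norm. So the deficiency eventually drops, and at its first drop we restart with a new minimizer.

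## 6. Extension to Totally Unimodular Programs

### 6.1. Algorithm

Let $Q$ be a totally unimodular $n\times m$ matrix, of any rank, with columns $Q_a$. Put $N=n+m$, let $b>0$, and consider a feasible program

$$\min\{c\cdot x:\ Qx=f,\ 0\le x\le b\}.$$

In a basis, $T$ is now a maximal independent set of columns, and pivots are the usual dual simplex pivots. With $e_x=f-Qx$, define $X(B)$, $x_B$ and $D_p$ as before. Ties in the ratio test are broken by an infinitesimal perturbation of $c$. It is chosen to keep the initial basis dual feasible and to make all nonbasic reduced costs nonzero.

For $z$ in the column space, write $z=\sum_{a\in T}z_T(a)Q_a$. By total unimodularity, each $z_T(a)$ is a combination of the entries of $z$ with coefficients $0,\pm1$. It lies in $\{0,\pm1\}$ when $z$ is a column. For $x\in X(B)$ we have $x_B=x+(e_x)_T$ on $T$.

Fix $1<p<\infty$. The procedure keeps a point $x$ attaining $D_p(B)$ and a set $F\subseteq T$ of *frozen* variables, which play the part of the arcs inside $C$. Every $a\notin F$ is at a bound. Put $\sigma(a)=1$ if $x(a)=0$ and $\sigma(a)=-1$ if $x(a)=b(a)$.

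Work in the column space modulo the span of the frozen columns. Let $\Gamma(B)$ be the cone generated there by the vectors $\sigma(a)Q_a$, $a\in T-F$.

**Procedure TU**

**Step 1: (Start of a Phase)** If $e_x=0$, stop. Otherwise set $F=\{a:0<x(a)<b(a)\}$.

**Step 2: (Round)** Draw independent numbers $\xi_a$ $(a\in T-F)$ with density $1-|t-1|$ on $[0,2]$. Put $\xi=\sum_a\xi_a\sigma(a)Q_a$ and $\nu=e_x/\|e_x\|_p$. Follow $\xi+t\nu$ from $t=0$ to $t=4n^2$. Whenever it reaches the facet of $\Gamma(B)$ opposite to $\sigma(a)Q_a$, pivot on $a$. If a pivot lowers $D_p$, go to Step 3 at once. If $t$ reaches $4n^2$, go to Step 1.

**Step 3: (Freezing)** Replace $x$ by a minimizer for the new basis, and stop if $e_x=0$. Freeze each variable that lies strictly between its bounds, or whose value has now changed twice in this phase. Go to Step 2.

A round is a shadow simplex path from a random point of the current cone, as in Brunsch and Röglin [5]. We count its pivots by the method of Dadush and Hähnle [7].

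### 6.2. Estimation of the Number of Pivots

**Proposition 6.1.** Every exchange in Step 2 is a dual simplex pivot that does not increase $D_p$. A phase has at most $2m+1$ rounds.

*Proof:* When the facet opposite to $\sigma(a)Q_a$ is reached, $\sigma(a)\nu_T(a)<0$. So $x_B$ violates the bound at which $x(a)$ lies. An entering variable $a'$ exists because the program is feasible, and $x$ belongs to the new set $X(B')$.

The ratio test requires $\sigma(a)\sigma(a')(Q_{a'})_T(a)<0$. Hence $\Gamma(B')$ shares the facet and lies on its other side, and the path can be continued. With probability one it meets no face of codimension two.

A variable that changes in Step 3 is basic, so $F\subseteq T$ is preserved. If the new minimizer agreed with the old one outside $F$, it would belong to $X(B)$ for the basis at the start of the round. This is impossible, since its residual has smaller norm. So each pass through Step 3 changes an unfrozen variable, and this can happen at most $2m$ times. □

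**Proposition 6.2.** Conditional on the past, a round has at most $8n^5$ pivots in expectation.

*Proof:* Consider all bases with $F\subseteq T$ and $x\in X(B)$. Suppose that $z$ represents an interior point of $\Gamma(B)$. Then $z_T$, extended by zeros, is the unique optimum of

$$\min\{c\cdot x':\ Qx'=z,\ \ \sigma(a)x'(a)\ge0\ \ (a\notin F)\},$$

and its support outside $F$ is $T-F$. Hence these cones have disjoint interiors.

Use the generators of the initial cone as coordinate vectors. The generators of every cone then have entries $0,\pm1$ and determinant $\pm1$. The density $\rho$ of $\xi$ is Lipschitz, has compact support, and satisfies $\int\|\nabla\rho\|_1\le2n$.

Measure each facet in the coordinates of its own generators. The probability that the segment meets the facet $\Gamma_a$ of $\Gamma(B)$ opposite to $\sigma(a)Q_a$ is

$$|\nu_T(a)|\int_0^{4n^2}\!\!\int_{\Gamma_a}\rho(z-t\nu)\,dz\,dt\ \le\ n\int_0^{4n^2}\!\!\int_{\Gamma(B)}\|\nabla\rho(z-t\nu)\|_1\,dz\,dt .$$

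Here we used $|\nu_T(a)|\le\|\nu\|_1\le n$. We also bounded $\rho$ by the integral of its absolute derivative along the ray in direction $\sigma(a)Q_a$.

Each cone has at most $n$ facets. Summing over facets and cones gives at most $n\cdot n\cdot4n^2\cdot2n=8n^5$. □

We need the uniform convexity of $\ell_q$. If $g,g'$ are unit vectors with $\|g-g'\|_q\ge\epsilon$, then $\|(g+g')/2\|_q\le1-\gamma$, where

$$\gamma=\begin{cases}(\epsilon/2)^q/q&(q\ge2),\\ (q-1)\epsilon^2/8&(1<q<2).\end{cases}$$

The first case is due to Clarkson [6]; for the second see [2]. In this section we take $\epsilon=1/(6mn^3)$.

**Proposition 6.3.** A phase multiplies $D_p$ by at most $1-2\gamma$.

*Proof:* We may assume that the phase does not reach an optimal basis. Let $e_1,\dots,e_l$ be the vectors $e_x$ in its rounds. Let $g_i$ be the gradient of $\|\cdot\|_p$ at $e_i$, so that $\|g_i\|_q=1$ and $g_i\cdot e_i=\|e_i\|_p$. For any basis $B$ for which the point of round $i$ is a minimizer,

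$$g_i\cdot(e_{x'}-e_i)\ge0\qquad(x'\in X(B)).\tag{6.1}$$

A frozen variable $a$ was basic and below its upper bound at the start of some round. It was also basic and above its lower bound at the start of some round. By (6.1),

$$\min_i\,g_i\cdot Q_a\le0\le\max_i\,g_i\cdot Q_a\qquad(a\in F).\tag{6.2}$$

Let $z=\xi+4n^2\nu$ be the end point of the last round, and let $T$ belong to the last basis. For $a\in T-F$ we have $\sigma(a)z_T(a)\ge0$, and (6.1) gives $\sigma(a)g_l\cdot Q_a\le0$. Since $\|\xi\|_p\le\|\xi\|_1\le2n^2$, it follows that

$$2n^2\le g_l\cdot z\le\sum_{a\in F}|z_T(a)|\,|g_l\cdot Q_a|.$$

Now $|F|\le n$ and $|z_T(a)|\le\|z\|_1\le6n^3$. So $|g_l\cdot Q_a|\ge1/(3n^2)$ for some $a\in F$. By (6.2) and $\|Q_a\|_p\le n$, some $g_j$ is at $\ell_q$ distance at least $1/(3n^3)$ from $g_l$. Since $l\le2m+1$, we have $\|g_i-g_{i+1}\|_q\ge\epsilon$ for some $i$.

The point of round $i$ belongs to $X(B)$ for the first basis of round $i+1$. So (6.1) gives $g_{i+1}\cdot e_i\ge\|e_{i+1}\|_p$. Therefore

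$$\|e_i\|_p+\|e_{i+1}\|_p\le(g_i+g_{i+1})\cdot e_i\le2(1-\gamma)\|e_i\|_p,$$

which proves the claim. □

**Theorem 6.4.** For the feasible totally unimodular programs of Section 6.1, the following hold.

(1) For $1<p<\infty$, Procedure TU produces, from any basis, a $D_p$-monotone sequence of expected length at most $pN^{O(q)}$. The bound counts pivots only, the minimizers being taken as exact.

(2) For fixed $1<p<\infty$, there are arbitrarily large programs with repeated rows, and initial bases, for which every $D_p$-monotone sequence has at least $N^{q-1-o(1)}$ pivots. For $p=1$ the same holds with $2^{\Omega(N)}$ pivots.

*Proof:* (1) Let $\Delta(B)$ be the largest violation of a bound by $x_B$. It equals $z\cdot(f,b)$ for some $z\in\{0,\pm1\}^N$. The identity $x_B=x+(e_x)_T$ gives $\Delta\le nD_p$. Cutting $x_B$ back to its bounds gives $D_p\le n^2\Delta$.

By Proposition 6.3, a block of $O(\gamma^{-1}\log N)$ phases divides $D_p$ by at least $N^4$, and hence $\Delta$ by at least $N$. By Proposition 4.3, at most $3N+1$ blocks are begun. Propositions 6.1 and 6.2 then bound the expected number of pivots by $O(N^7\gamma^{-1}\log N)$, which is at most $pN^{O(q)}$.

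(2) In the incidence matrix of $Z_k(\eta)$, write the row of each inner vertex $R$ times. The matrix stays totally unimodular, and bases and pivots are unchanged. Its function $D_p$ is the function $D_{p,w}$ of Theorem 5.4 with $K=R^{1/p}$.

For $p=1$, take $R=2$, so that $N=16k+8$. For $p>1$, we have $K^q=R^{1/(p-1)}$, so we may take $R=\lfloor(k2^{k+1})^{p-1}\rfloor+1$. Then $N=\Theta(kR)$ and $2^k=N^{q-1-o(1)}$. In both cases Theorem 5.4 gives the bound. □
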